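# Augmented Synchronization Without an Operating Point: Generic Convergence with Few Scheduled Regulators and Robust Drift with Many

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of augmented synchronization shows that a power system approaches its equilibrium set. Integral regulators make this set a continuum, so the system may still fail to reach an operating point. We ask whether such endless drift is exceptional. We consider analytic models without uncontrollable imaginary-axis modes, $m$ inputs regulated in velocity form by a state-dependent gain matrix, and solutions that remain in a compact set. For $m\le4$, almost every gain in an explicit family excludes drift from all initial points. For every $m$, it excludes drift unless the reduced Jacobian loses rank at least two at every limit point. In contrast, every network of $m\ge1703$ classical machines with an equilibrium admits an open set of centralized gains under which some solution reaches augmented synchronization while its bus voltages never converge. Whether drift is robust for $5\le m\le1702$ remains open.

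## I. Introduction

A power system survives a disturbance if it comes to rest at an operating point. Since that point is seldom known in advance, Yang, Liu, Liu and Hill [1] proposed to certify *augmented synchronization* (AS) instead: the derivatives of all bus voltage phases and magnitudes tend to zero. They gave conditions under which AS implies that the state approaches the equilibrium set. In their 9-bus example, a proportional-integral (PI) regulator makes this set a continuum.

One step separates this conclusion from the physical requirement. A solution may approach a continuum, slow down, and yet travel along it forever. This step is not treated in [1], although a passage commented out in its source file conjectures that the voltages converge in real systems.

Existing convergence tests require normal hyperbolicity [2], a gradient structure [3], or a nontangency condition [4]. Lossy networks generally have no gradient structure, and a continuum of equilibria can contain nonhyperbolic points that no small perturbation removes. The theory of bifurcation without parameters analyzes such points case by case, mainly on lines and planes of equilibria [5]. The closest result we know is due to Dinh, Kurdyka and Orro [6]. For codimension-one distributions, they show that horizontal gradient trajectories can accumulate on a cycle, but converge for generic polynomials.

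We therefore ask two questions. Is drift removed by a generic change of the regulator gains? Can it survive all small changes? Our contributions are as follows.

- We prove generic convergence without a gradient structure and with any number of critical oscillatory modes (Theorem 4). The plant must be analytic and have no uncontrollable imaginary-axis modes, and the perturbations are full, state-dependent gain matrices. For $m\le4$ inputs, the result covers every solution that stays in a compact set and approaches the equilibria. For larger $m$, it requires one limit point of corank at most one.
- We show that generic convergence fails for $m\ge1703$ (Theorems 8 and 9). The drift is carried by a chaotic oscillation whose amplitude tends to zero. The gains are centralized and specially designed, and we do not claim that the drifting initial points have positive measure.

Section II formulates the problems, and Sections III and IV address them. Section V gives two examples, and Section VI concludes.

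*Notations:* $\mathrm i$ is the imaginary unit, $\mathrm D$ denotes the differential, and $\Sigma\succeq0$ means symmetric positive semidefinite. "Almost every" refers to Lebesgue measure.

## II. Problem Formulation

### A. Power System DAEs Model

Consider the structure-preserving model
$$\dot x=f(x,z,u),\qquad 0=g(x,z),\qquad \dot u=-K\dot x. \tag{1}$$
Here $x\in\mathbb R^n$ collects the device states, $z=\mathrm{col}(\theta,V)$ the bus voltages, and $u\in\mathbb R^m$ the regulated inputs. The gain $K\in\mathbb R^{m\times n}$ may depend on the state. This is a scheduled regulator in velocity form [7]. The PI regulator of [1] is the constant-gain case $\dot u_i=-k_1\dot\omega_i-k_2\dot\delta_i$.

**Assumption 1.** The functions $f,g$ are analytic, and $\det(\partial g/\partial z)\ne0$, on an open set $\mathcal D$.

Then $\mathcal D_G=\mathcal D\cap\{g=0\}$ is an analytic manifold with local coordinates $p=(x,u)$. Let $F$ be the restriction of $f$ to $\mathcal D_G$. Along solutions,
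$$\dot p=AF,\quad \dot F=NF,\qquad\text{where } A=\mathrm{col}(I,-K),\quad N=F_x-F_uK. \tag{2}$$
We call $N$ the reduced Jacobian. The equilibrium set $\mathcal E=\{F=0\}$ does not depend on $K$.

**Assumption 2.** On $\mathcal E$, $\operatorname{rank}[F_x-\mathrm i\nu I,\ F_u]=n$ for all $\nu\in\mathbb R$.

Taking $\nu=0$ shows that $\mathcal E$ is an $m$-dimensional analytic manifold.

A *classical network* consists of $m$ machines at distinct buses,
$$\dot\delta=\omega,\qquad M\dot\omega=-D\omega-P^e+P_0^g+u,$$
constant PQ loads, and possibly lossy lines, with $V>0$. The terminal powers satisfy
$$Q_i^e+V_i^2/x'_{d,i}+\mathrm iP_i^e=E_iV_i\,\mathrm e^{\mathrm i(\delta_i-\theta_i)}/x'_{d,i}, \tag{3}$$
with constants $E_i>0$. Assumption 2 holds because every machine has an input.

### B. Drift

**Definition 1.** A solution is *settling* if it stays in a compact subset of $\mathcal D_G$ for $t\ge0$ and $F\to0$. It is *drifting* if it is settling and has no limit.

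Within a compact subset of $\mathcal D_G$, settling is equivalent to Properties 1 and 2 of [1] together: $\dot z\to0$, and the distance to $\mathcal E$ tends to zero. The limit set of a drifting solution is a connected subset of $\mathcal E$ with more than one point.

### C. Problem Statement

**Problem 1.** When does a generic gain exclude all drifting solutions?

**Problem 2.** Can drifting solutions exist for an open set of gains?

## III. Why Drift Is Usually Absent

Fix an analytic gain $K^0$ and consider the family
$$K=K^0+L(p)+\phi(p)F^T, \tag{4}$$
where $L\in\mathbb R^{m\times n}$ and $\phi\in\mathbb R^m$ are polynomials in $p$ of degree at most $m$. Define
$$\mathcal E_1=\{p\in\mathcal E:\dim\ker N\le1\},$$
$$\mathcal C_r=\{(p,\Sigma):p\in\mathcal E,\ \Sigma\succeq0,\ \operatorname{rank}\Sigma=r,\ N\Sigma+\Sigma N^T=0\},$$
and $\mathcal C=\bigcup_{r\ge1}\mathcal C_r$. These sets do not depend on $\phi$. One may read $\Sigma$ as the covariance of an undamped small motion.

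### A. Almost Conserved Quantities

A constant gain conserves $u+Kx$. Near $\mathcal E_1$, a variable gain retains such a law up to second order.

**Lemma 1.** Each point of $\mathcal E_1$ has a neighborhood $U$ with an analytic map $c:U\to\mathbb R^m$ such that, along solutions,
$$\dot c=q(p)[FF^T], \tag{5}$$
where $q(p)$ is linear and depends analytically on $p$. On $\mathcal E\cap U$, $\mathrm Dc=c_u[K,\ I]$ and $c_u$ is invertible.

*Proof.* After a constant change of basis, write $A=[a,\ A']$, where $a$ is one column and $\mathrm DF\,A'$ is injective at the given point. Choose analytic coordinates $(e,s,\sigma)\in\mathbb R^m\times\mathbb R^{n-1}\times\mathbb R$ in which $\mathcal E=\{s=0,\sigma=0\}$ and the columns of $A'$ are the vectors $\partial/\partial s_i$ along $\mathcal E$.

Since $A$ is injective, the $(e,\sigma)$-components of $a(e,0,0)$ define a nonvanishing vector field on an open subset of $\mathbb R^{m+1}$. Let $c(e,\sigma)$ consist of $m$ independent local first integrals of this field. Then $\mathrm Dc\,A=0$ on $\mathcal E$, which gives the last claim. It also shows that the entries of $\mathrm Dc\,A$ are analytic combinations of the components of $F$, which gives (5). ∎

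### B. What a Drifting Solution Requires

We use standard facts about globally subanalytic sets [8]. They are preserved by first-order definitions, split into finitely many analytic manifolds, and admit piecewise analytic selections.

**Lemma 2.** Let $U,c,q$ be as in Lemma 1. If a drifting solution has a limit point in $U$, then one of the following exists over $U$:

- (a) a regular analytic arc in $\mathcal E$ with $u'+Kx'=0$;
- (b) a pair $(p,\Sigma)\in\mathcal C$ with $q(p)[\Sigma]=0$;
- (c) an analytic arc $(p,\Sigma)$ in some $\mathcal C_r$ with $c(p)'=q(p)[\Sigma]\ne0$.

*Proof.* Suppose (a) and (b) fail. Let $W\subset U$ be a closed coordinate ball about the limit point $p^*$, so small that the solution leaves it at arbitrarily late times. The fibers of $c$ in $\mathcal E\cap W$ are compact semianalytic sets without arcs. Hence they are finite.

Consider time intervals $J_k$ tending to infinity on which $p(t)\in W$. We claim that
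$$\int_{J_k}\|F\|^2dt\to0\quad\Longrightarrow\quad\operatorname{diam}p(J_k)\to0. \tag{6}$$
Indeed, by (5), any Hausdorff limit of the sets $p(J_k)$ is a connected subset of one such fiber.

Choose $t_k\to\infty$ with $p(t_k)\to p^*$. As $F$ never vanishes on a nonconstant solution, we may use $\tau=\int_{t_k}^t\|F\|^2dt$ as time. By (6), for large $k$ the resulting curves $p_k(\tau)$ remain in $W$ on a common interval $[0,\tau_0]$ and are equicontinuous. With $\Sigma_k=FF^T/\|F\|^2$,
$$\frac d{d\tau}FF^T=N\Sigma_k+\Sigma_kN^T,\qquad \frac d{d\tau}c(p_k)=q(p_k)[\Sigma_k].$$
Pass to a subsequence on which $p_k$ converges uniformly to $\bar p$ and $\Sigma_k$ converges weak-* to $\bar\Sigma$. Since $F\to0$, the pair $(\bar p,\bar\Sigma)$ lies almost everywhere in the compact semianalytic set
$$\mathcal S=\{(p,\Sigma)\in\mathcal C:p\in W,\ \operatorname{tr}\Sigma=1\}.$$
The curve $b=c(\bar p)$ is Lipschitz, with $b'=q(\bar p)[\bar\Sigma]\ne0$ almost everywhere.

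Among subanalytic analytic manifolds $Z\subset c(W)$ for which $b^{-1}(Z)$ has positive measure, choose one of least dimension. Almost everywhere on $b^{-1}(Z)$, the vector $b'$ is tangent to $Z$. Hence $b$ spends positive time in the subanalytic set
$$Z'=\{c(p):(p,\Sigma)\in\mathcal S,\ c(p)\in Z,\ q(p)[\Sigma]\in T_{c(p)}Z\}.$$
By minimality, $\dim Z'=\dim Z$. On some open subset of $Z$ we can therefore select such a pair $(p,\Sigma)$ analytically, with $\Sigma$ of constant rank. Then $q(p)[\Sigma]$ is a nonvanishing analytic vector field there. Its integral curves give (c). ∎

### C. Generic Convergence

We use parametric transversality: if a family of sections is transverse to zero, then so is almost every member.

**Lemma 3.** For almost every $L$, each $\mathcal C_r$ is empty or an $m$-dimensional manifold. Moreover, $\mathcal E\setminus\mathcal E_1$ is empty or the smooth image of an $(m-4)$-dimensional manifold.

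*Proof.* Let $\mathcal R$ be an $N$-invariant subspace on which $N$ has imaginary spectrum. The map
$$(X,L_0)\mapsto(NX-XN-F_uL_0)|_{\mathcal R} \tag{7}$$
is onto $\operatorname{Hom}(\mathcal R,\mathbb R^n)$. To see this, triangularize $N|_{\mathcal R}$ over $\mathbb C$, solve column by column using Assumption 2, and take real parts.

The positive semidefinite matrices of rank $r$ form a manifold with tangent spaces $T_\Sigma=\{X\Sigma+\Sigma X^T\}$. Thus $N\Sigma+\Sigma N^T$ is a section of the bundle with fibers $T_\Sigma$. At a zero, $\mathcal R=\operatorname{range}\Sigma$ is $N$-invariant. Also $N|_{\mathcal R}$ is skew for the inner product given by $(\Sigma|_{\mathcal R})^{-1}$, so its spectrum is imaginary.

Vary $\Sigma$ by $X\Sigma+\Sigma X^T$ and $L$ by a constant $L_0$. The section then varies by $Y\Sigma+\Sigma Y^T$, where $Y=NX-XN-F_uL_0$. By (7), these variations fill $T_\Sigma$. Transversality gives the first claim.

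For the second, consider the section $N|_{\mathcal R}$, with $p\in\mathcal E$ and $\mathcal R$ ranging over planes in $\mathbb R^n$. It is transverse to zero by (7). Its zero set has dimension $m+2(n-2)-2n=m-4$. ∎

**Theorem 4.** Under Assumptions 1 and 2, the following hold for almost every $(L,\phi)$ in (4).

1. Every settling solution with a limit point in $\mathcal E_1$ converges.
2. If $m\le4$, every settling solution converges.

*Proof.* We begin with a count. Let $\mathcal M$ be an $m$-manifold with a smooth map $p:\mathcal M\to\mathbb R^{n+m}$. Consider arcs in $\mathcal M$ along which a fixed coordinate $p_l$ has derivative $\pm1$. Impose $m$ first-order differential equations on them. Suppose a polynomial $\psi$ of degree at most $m$ enters these equations only through a term $B\psi(p)$, with $B$ invertible.

The $(m+1)$-jets of these arcs form a manifold of dimension
$$m+(m+1)(m-1)=m(m+1)-1.$$
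The equations and their first $m$ derivatives give $m(m+1)$ conditions. These depend affinely and surjectively on $\psi$, because polynomials in $p_l$ realize every $m$-jet along the arc. By transversality, there is no solution arc for almost every $\psi$.

An arc of type (a) has $x'\neq0$, so we may arrange $x_l'=1$ for some $l$. Apply the count with $\mathcal M=\mathcal E$ and with $\psi$ the $l$th column of $L$. This excludes (a) for almost every $L$.

Fix such an $L$ that also satisfies Lemma 3. Cover $\mathcal E_1$ by countably many neighborhoods from Lemma 1, constructed for $\phi=0$. The same maps $c$ serve for every $\phi$, with
$$q_\phi[\Sigma]=q_0[\Sigma]-(\operatorname{tr}\Sigma)\,c_u\phi .$$
Case (b) imposes $m$ equations on the $(m-1)$-manifold $\mathcal C_r\cap\{\operatorname{tr}\Sigma=1\}$, and they depend surjectively on $\phi$. Hence (b) fails for almost every $\phi$.

In case (c), $p'\ne0$. Reparametrizing and multiplying $\Sigma$ by a positive function gives $p_l'=\pm1$ for some $l$. The count with $\mathcal M=\mathcal C_r$ and $\psi=\phi$ excludes (c) for almost every $\phi$.

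The parameters violating 1) form a projection of a Borel set, so they are Lebesgue measurable. Lemma 2 and Fubini's theorem now prove 1). If $m\le4$, then $\mathcal E\setminus\mathcal E_1$ is countable. It cannot contain the limit set of a drifting solution, which proves 2). ∎

**Remark 1.** The classical test [2] needs a limit point where $N$ has no imaginary eigenvalue. Theorem 4 allows arbitrarily many, including resonances and Jordan blocks, and concerns all initial points. The jet count follows a method familiar from genericity results for singular curves [9].

## IV. When Drift Is Robust

We first construct a model in which a chaotic oscillation steers many slow variables. We then show that all systems near a reference system contain this model at arbitrarily small scales.

### A. A Steerable Model

Let $m\ge1703$. Choose $j\ge18$ such that, with $J=j+1$,
$$4J^2+4J+12+\tfrac12J(J-1)\le m\le\tfrac13(j^3-j). \tag{8}$$
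This is possible because the first two ranges are $[1703,1938]$ and $[1882,2280]$, and later consecutive ranges also overlap.

There are $(j^3-j)/3$ one-forms $w_aw_b\,dw_l$ with $1\le a\le b\le j$ and $a<l\le j$. Let $\Theta$ be a vector of $m$ of them. With $x=(w_0,\dots,w_j,s_1,s_2,s_3)$, the model is
$$\begin{aligned}
&\dot w_0=10(s_1-w_0),\quad \dot s_1=28w_0-s_1-w_0s_2,\quad \dot s_2=w_0s_1-\tfrac83s_2,\\
&\dot s_3=w_0-s_3,\\
&\dot w_a=-\kappa_aw_a-\eta\alpha_{0a}+\varepsilon(\beta_aw_0+\beta_a's_3)\qquad(1\le a\le j),\\
&d\alpha_{ab}=w_a\,dw_b\quad(0\le a<b\le j),\qquad d\vartheta=\Theta .
\end{aligned}\tag{9}$$
Equalities of differentials are understood along solutions. Since $\eta$ will be nonzero, we may replace the coordinate $\alpha_{0a}$ by $v_a=\dot w_a/\varepsilon$. Then
$$\dot v_a=-(\kappa_a+\eta w_0)v_a+\beta_a\dot w_0+\beta_a'\dot s_3. \tag{10}$$
The *fast* variables $(w_0,s,v)$ obey a closed system independent of $\varepsilon$. The *slow* variables
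$$\xi=\big(w_1,\dots,w_j,\ (\alpha_{ab})_{1\le a<b},\ \vartheta\big)$$
have speed $O(\varepsilon)$.

The first line of (9) is the Lorenz system. Its attractor is a geometric Lorenz attractor [10], so it has a hyperbolic periodic orbit with a transverse homoclinic orbit [11]. We fix a resulting horseshoe [12]. Thus we have a box $\Pi=[-1,1]\times\mathcal B$ in a cross-section, and return maps $\Psi_0,\Psi_1$ on compact subsets $\Pi_0,\Pi_1$, with the following property.

**(H)** For each $i\in\{0,1\}$, every graph over $[-1,1]$ in $\Pi$ of slope at most one contains an arc that $\Psi_i$ maps onto another such graph. The first coordinate is expanded by a factor greater than two.

The boundary and cone inequalities behind (H) are strict, so it persists under $C^1$-small perturbations.

We will have $\kappa_a+\eta w_0\ge1$ along these passages. The affine equations for $(s_3,v)$ then contract in a suitable norm and preserve a large ball. Adjoin this ball to $\mathcal B$, measuring its coordinates in sufficiently large units. Property (H) then holds for the whole fast system, and each periodic orbit of the horseshoe has a unique periodic lift.

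**Lemma 5.** There are $\kappa_a>1$, $\beta_a$, $\beta'_a$ and periodic orbits $\Gamma_0,\dots,\Gamma_j$ in the horseshoe with the following property. For all small $\eta>0$, the time averages $\bar v^0,\dots,\bar v^j$ along their lifts contain $0$ in the interior of their convex hull.

*Proof.* For a periodic orbit $\Gamma$, let $\hat w(\nu)$ be the Fourier coefficients of $w_0$, and put
$$S_\Gamma(\kappa)=\sum_{\nu\ne0}|\hat w(\nu)|^2\frac{\nu^2}{\nu^2+\kappa^2}.$$
This function is positive for $\kappa>0$. It is meromorphic, and its poles identify the nonzero frequencies of $w_0$.

The functions $S_\Gamma$ span an infinite-dimensional space. Otherwise all frequencies would lie in finitely many lattices, which we may take pairwise incommensurable. The frequencies of each orbit would then lie in one of them. Since $w_0(t)$ determines the periodic Lorenz orbit, the least periods would be bounded. This is false in a horseshoe.

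Hence we can choose $\kappa_0=1$, numbers $\kappa_1,\dots,\kappa_j>1$, and orbits $\Gamma_i$ for which the matrix $(S_{\Gamma_i}(\kappa_a))_{0\le i,a\le j}$ is invertible. The $j+1$ points $(S_{\Gamma_i}(\kappa_a)/S_{\Gamma_i}(1))_{a=1}^j$ are then affinely independent. Let $(b_a)$ be their barycenter, and set
$$\beta_a=1-b_a,\qquad\beta_a'=-b_a(\kappa_a-1).$$
At $\eta=0$, Parseval's identity and (10) give
$$\overline{w_0v_a}=\beta_aS_\Gamma(\kappa_a)+\beta_a'\frac{S_\Gamma(1)-S_\Gamma(\kappa_a)}{\kappa_a-1}=S_\Gamma(\kappa_a)-b_aS_\Gamma(1).$$
For $\Gamma=\Gamma_0,\dots,\Gamma_j$, these vectors have $0$ in the interior of their convex hull. This persists for small $\eta$. Finally, averaging (10) gives $\kappa_a\bar v_a=-\eta\,\overline{w_0v_a}$. ∎

Fix these constants. The next lemma uses the idea of steering slow variables by switching among fast periodic orbits [13], [14]. We need a version in which the perturbation changes at every return.

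**Lemma 6.** There are $R,\varepsilon,\varepsilon_0>0$ with the following property. Let $\Psi_i$ denote the return maps of (9) on $\Pi_i\times\{\|\xi\|\le R\}$. Suppose that, for each $k\ge0$, the maps $\Psi_i^k$ are within $\varepsilon_0$ of $\Psi_i$ in $C^1$. Then there are symbols $i_k$ and points $\zeta_k\in\Pi_{i_k}\times\{\|\xi\|\le R\}$ with $\zeta_{k+1}=\Psi^k_{i_k}(\zeta_k)$ for all $k$.

*Proof.* First regard $(w_1,\dots,w_j)$ as a freely chosen path. The other slow variables are integrals of one-forms along it. No nontrivial combination of these forms is exact. Indeed, the differential of a monomial contains a term $dw_a$ with $a$ its smallest index, and our list has no such term.

The increments along loops at the origin therefore form an additive group spanning the whole space. Shrinking the loops shows that this group contains arbitrarily fine lattices. Thus any $\xi$ can be steered arbitrarily close to $0$. By Lemma 5, the path can be approximated uniformly, with bounded length, by polygons with directions $\bar v^i$. The line integrals converge under this approximation.

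By compactness, there are $r,R>0$ and finitely many such polygonal schedules with the following property. Each ball of radius $r$ centered in $\{\|\xi\|\le1\}$ is steered by one schedule into $\{\|\xi\|<1/4\}$, without leaving $\{\|\xi\|<R-1\}$.

Let $T_i$ be the period of $\Gamma_i$. Replace each side $\tau\bar v^i$ by $\lfloor\tau/(\varepsilon T_i)\rfloor$ repetitions of the symbolic word of $\Gamma_i$. By exponential shadowing, an orbit following $\ell$ repetitions satisfies $\int v\,dt=\ell T_i\bar v^i+O(1)$. Hence $(w_1,\dots,w_j)$ follows the polygon within $O(\varepsilon)$, with bounded length.

For small $\varepsilon$, every orbit following the word from the corresponding ball therefore stays in $\|\xi\|<R$ and ends in $\|\xi\|<1/2$, with a uniform margin. Once $\varepsilon$ is fixed there are only finitely many words. The same conclusion thus holds for the perturbed maps when $\varepsilon_0$ is small.

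Call a graph *admissible* if its slope is at most $1$ in $\mathcal B$ and at most $r$ in $\xi$. At $\varepsilon=0$, the return maps fix $\xi$ and at least halve its slope. So (H) holds for admissible graphs and the maps $\Psi_i^k$ when $\varepsilon$ and $\varepsilon_0$ are small.

An admissible graph in $\{\|\xi\|\le1\}$ projects into one of the above balls. Following the corresponding word maps a subarc onto an admissible graph in $\{\|\xi\|\le1/2\}$. Repeat this indefinitely. The nested compact subarcs of the initial graph have a common point $\zeta_0$. ∎

### B. The Model at All Small Scales

Give weight 1 to each $w_a$, and weight 2 to each $s_i$ and $\alpha_{ab}$. Write $d_i$ for the weight of $x_i$. A function has *order at least $k$* if its Taylor expansion in $(x,\alpha)$ at $0$ has no term of weight below $k$.

Let $\mathcal P$ be the space of polynomial maps $\pi(x,\alpha)\in\mathbb R^{j+4}$ whose $i$th component has only terms of weight at most $d_i$. Then
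$$\dim\mathcal P=J(J+1)+3(J^2+J+4).$$
The $x$-equations of (9) read $\dot x=\Phi+\pi^*$, where $\pi^*\in\mathcal P$ and $\Phi_i$ is homogeneous of weight $d_i+1$.

Write $u=(y,\pi)\in\mathbb R^{m-\dim\mathcal P}\times\mathcal P$. By (8), we can identify the $\alpha$-space with the first coordinates of the $y$-space. Using those coordinates of $y$, define
$$F_0(x,y,\pi)=(\Phi+\pi)(x,y).$$
Then $F_0(x,y+\alpha,\pi)=(\Phi+\pi')(x,\alpha)$, where $\pi'$ differs from $\pi$ only in its constant term. The map $\chi_0(y,\pi)=(y,\pi')$ is a polynomial diffeomorphism fixing $0$.

For $\gamma>0$, the *reference system* is
$$\dot x=F_0,\qquad du=\big((w_a\,dw_b)_{a<b},\,0\big)+\gamma\,\mathrm D\chi_0(0)^{-1}\Theta=:-K_0\,dx. \tag{11}$$
Fix any compact neighborhood $\mathcal N$ of the origin. Consider a system $\dot x=F$, $\dot u=-K\dot x$ satisfying
$$\|(F,K)-(F_0,K_0)\|_{C^8(\mathcal N)}\le\gamma^2. \tag{12}$$
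Adjoin auxiliary variables $\alpha$ with $d\alpha_{ab}=w_a\,dw_b$, as in the lifting method of [15].

**Lemma 7.** For small $\gamma$, on a neighborhood of $0$ independent of $\gamma$, the extended system has coordinates $(x,\alpha,\mu)$, with $\mu=(y,\pi)$, in which
$$\dot x=\Phi+\pi+\rho,\qquad d\mu=\gamma H(\mu)\Theta+\textstyle\sum_i\rho_i'\,dx_i. \tag{13}$$
Here $H$ is a fixed smooth function with $H(0)=I$. The remainders are $O(\gamma^2)$ in $C^4$, $\rho_i$ has order at least $d_i+1$, and $\rho_i'$ has order at least $3-d_i$. At $(x,\alpha)=0$, the new and old coordinates $y$ agree.

*Proof.* Write $du=\sum_iG_i(x,u)\,dx_i$, and let $G_a$ denote the coefficient of $dw_a$. Define
$$I_{ab}=\alpha_{ab}\ \ (a<b),\qquad I_{aa}=\tfrac12w_a^2,\qquad I_{ab}=w_aw_b-\alpha_{ba}\ \ (a>b),$$
so that $dI_{ab}=w_a\,dw_b$. Replace $u$ by $\lambda$ through
$$u=U(x,\alpha,\lambda)=\lambda+\sum_iG_i(0,\lambda)x_i+\sum_{a,b}G_{ab}(\lambda)I_{ab},$$
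where $G_{ab}=(\partial_{w_a}G_b+\partial_uG_b\,G_a)(0,\lambda)$. Then
$$U_\lambda\,d\lambda=\sum_i\big(G_i(x,U)-G_i(0,\lambda)\big)dx_i-\sum_{a,b}G_{ab}w_a\,dw_b.$$
By the choice of $G_{ab}$, the coefficient of $dx_i$ on the right has order at least $3-d_i$.

Let $\pi(\lambda)\in\mathcal P$ collect the Taylor terms of $F_i(x,U)$ of weight at most $d_i$. Let $\mu$ consist of the $y$-part of $\lambda$ and $\pi(\lambda)$. This gives the stated orders.

For (11) itself, $U=\lambda+(\alpha,0)$ and $\mu=\chi_0(\lambda)$. Thus (13) holds with zero remainders and $H(\mu)=\mathrm D\chi_0(\chi_0^{-1}\mu)\,\mathrm D\chi_0(0)^{-1}$. The construction loses at most three derivatives, so (12) and the inverse function theorem give the estimates. ∎

**Theorem 8.** Let $m\ge1703$. For all sufficiently small $\gamma>0$, every system satisfying (12) has a drifting solution in $\mathcal N$. Along it, $x\to0$ and the first component of $y$ has no limit.

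*Proof.* Set $\sigma_0=\gamma^2$ and $\sigma_{k+1}=\sigma_k(1-\sigma_k^3)$. Then $\sigma_k\to0$, and hence $\sum\sigma_k^3=\infty$. We can therefore choose points $y_k$, whose first components have no limit, such that
$$\|y_k\|\le\gamma^2,\qquad\|y_{k+1}-y_k\|\le\gamma^2\sigma_k^3.$$
Obtain $\pi^*_\sigma$ from $\pi^*$ by multiplying each term of weight $l$ in component $i$ by $\sigma^{d_i+1-l}$. These exponents lie in $\{1,2,3\}$. Define the $k$th frame by
$$x_i=\sigma_k^{d_i}\hat x_i,\quad\alpha=\sigma_k^2\hat\alpha,\quad\mu=(y_k,\pi^*_{\sigma_k})+\gamma\sigma_k^3\vartheta,\quad\hat t=\sigma_kt.$$

In this frame, $\Phi+\pi^*_{\sigma_k}$ becomes exactly $\Phi+\pi^*$. The term $\gamma\sigma_k^3\vartheta$ contributes $O(\gamma)$ to the $\hat x$-equations, since the above exponents are at most 3. The remainder $\rho$ contributes $O(\gamma^2)$ by its order and Taylor's formula. Since $\mu=O(\gamma^2)$, the second equation of (13) becomes $d\vartheta=\Theta+O(\gamma)\,d\hat x$. All these estimates hold in $C^1$ on bounded sets, uniformly in $k$.

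Thus the system is $O(\gamma)$-close to (9) in every frame. The change from frame $k$ to frame $k+1$ is also $O(\gamma)$-close to the identity. Its linear part is $I+O(\sigma_k^3)$, and it translates $\vartheta$ by
$$O\big((\gamma^2\sigma_k^3+\sigma_k^4)/(\gamma\sigma_k^3)\big)=O(\gamma).$$

Consequently, the passages from the section in frame $k$ to the section in frame $k+1$ define maps $\Psi_i^k$ to which Lemma 6 applies. We obtain one solution that stays in a fixed bounded set of the successive frames. The $k$th passage takes time of order $1/\sigma_k$, so the solution exists for all $t\ge0$. During this passage, $x$, $\alpha$, $\pi$ and $y-y_k$ are $O(\sigma_k)$. By (13), $F\to0$. The last claim of Lemma 7 transfers the nonconvergence of $y$ to the original coordinates. ∎

**Remark 2.** At the limit points, $\ker N$ contains all $w$-directions, in agreement with Theorem 4. Each passage moves $y$ by only $O(\sigma_k^3)$. The amplitude decreases slowly enough for these displacements to have infinite sum.

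### C. Realization in a Power Network

**Theorem 9.** Consider a classical network with $m\ge1703$ machines, and an equilibrium $p^*$ at which Assumption 1 holds. There is an analytic gain $K^*$ near $p^*$ such that every smooth gain sufficiently $C^{12}$-close to $K^*$ there has a drifting solution. Along this solution $\dot z\to0$, but $z$ has no limit.

*Proof.* Near $p^*$, we may use $(\delta,\omega,\dot\omega)$ as coordinates, and
$$M\ddot\omega=-D\dot\omega-\frac{\partial P^e}{\partial\delta}\omega-K\,\mathrm{col}(\omega,\dot\omega).$$
Hence any polynomial expression for $\ddot\omega$ that vanishes at $\omega=\dot\omega=0$ is realized by an analytic gain.

In (11), use $F_0$ as a coordinate in place of the constant term of $\pi$. The remaining coordinates form a vector $Y=(x,Y')\in\mathbb R^m$, and
$$\dot x=F_0,\qquad\dot Y'=B(x)F_0,\qquad\dot F_0=N_0(Y,F_0)F_0,$$
with $B,N_0$ polynomial. Put $\delta=\delta^*+Y$ and split $\omega=(\omega',\omega'')$ accordingly. Let $e_1=\omega''-B\omega'$. Define $Z(\delta,\omega)$ so that $\dot\omega=Z$ is equivalent to
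$$\dot\omega'=N_0(Y,\omega')\omega',\qquad\dot e_1=-e_1.$$
Then $Z(\delta,0)=0$. With $e_2=\dot\omega-Z$, choose $K^*$ to realize $\dot e_2=-e_2$.

The manifold $\{e_1=e_2=0\}$ is invariant and carries (11). The normal eigenvalues at $p^*$ equal $-1$. The tangential eigenvalues vanish, because $N_0(0)$ maps the $s$-directions into the $w$-directions and annihilates the latter.

We use the center manifold theorem with a fixed cutoff [16]. It gives, for every sufficiently $C^{12}$-close vector field, a locally invariant graph that contains all nearby equilibria. The graph tends to $\{e_1=e_2=0\}$ in $C^{10}$ as the perturbation tends to zero. Its domain $\mathcal N$ can be chosen independently of $\gamma\le1$. Fix $\gamma$ as in Theorem 8.

A change of gain preserves $\mathcal E$, so the reduced vector field on this graph still vanishes on $\{F_0=0\}$. By Hadamard's lemma, it equals $\mathrm{col}(A_1,A_2)F_0$ in the coordinates of (11), with $(A_1,A_2)$ close to $(I,-K_0)$ in $C^8$. Therefore $F=A_1F_0$ and $K=-A_2A_1^{-1}$ satisfy (12).

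Theorem 8 gives a settling solution along which one rotor angle converges and another does not. By the power balance equations, $P^e$ and $Q^e$ are continuous functions of $z$. If $z$ converged, (3) would force $\delta$ to converge. ∎

**Remark 3.** Take $K^0$ to be a polynomial approximation of $K^*$. Then all small $(L,\phi)$ in (4) give drift. So the second conclusion of Theorem 4 fails for these networks.

## V. Illustrative Examples

### A. Constant PI Gains

With the regulator of [1] on every classical machine, no genericity is needed.

**Proposition 1.** A classical network satisfying Assumption 1, with a constant-gain PI regulator and $k_{2,i}\ne0$ on each machine, has no drifting solution.

*Proof.* Each $u_i+k_{1,i}\omega_i+k_{2,i}\delta_i$ is conserved. The limit set of a drifting solution therefore lies in an analytic subset of $\mathcal E$ on which each $P_i^e+k_{2,i}\delta_i$ is constant. This subset is not discrete, so it contains a nonconstant analytic arc $\delta(\tau)$.

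Let $r\ge1$ be the dimension over $\mathbb Q$ of the span of the functions $\delta_i(\tau)-\delta_i(0)$. The field $\mathbb K=\mathbb C(\mathrm e^{\mathrm i\delta})$ has transcendence degree at most $r$. The network equations are polynomial in $V$ and $\mathrm e^{\pm\mathrm i\theta}$ over $\mathbb K$, with nonsingular Jacobian. Thus $P^e$, and hence $\delta$, is algebraic over $\mathbb K$.

Ax's theorem [17] states that, for $\mathbb Q$-linearly independent power series $y_1,\dots,y_r$ without constant terms, $\mathbb C(y,\mathrm e^y)$ has transcendence degree at least $r+1$ over $\mathbb C$. This is a contradiction. ∎

### B. Single-Machine-Infinite-Bus System

A nongeneric regulator can prevent convergence even for one machine. Take $M=1$, $D=0$, $P_0^g=0$, and a line reactance $x_l$ with $0<x_lE<x_d'$. Then
$$V\mathrm e^{\mathrm i\theta}=\frac{x_d'+x_lE\,\mathrm e^{\mathrm i\delta}}{x_d'+x_l},\qquad P^e=b\sin\delta,\qquad b=\frac E{x_d'+x_l}.$$
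In particular, $z$ is always bounded. Use the regulator
$$u=\zeta-\omega^3,\qquad\dot\zeta=-k\omega+\kappa\omega^2,\qquad k>b.$$

**Proposition 2.** For small $\kappa>0$, every nonconstant solution starting sufficiently near $\mathcal E$ approaches $\mathcal E$ and satisfies $\dot z\to0$, but $\delta\to\infty$.

*Proof.* Put $c=\zeta+k\delta$, $W(\delta)=k\delta+b\sin\delta$ and $\delta_c=W^{-1}(c)$. Then
$$\dot c=\kappa\omega^2,\qquad\dot\omega=c-W(\delta)-\omega^3.$$
Write $\delta_c-\delta=\psi(\delta,c)\,(c-W(\delta))$. The function $\psi$ and its first derivatives are bounded. For
$$\mathcal V=\tfrac12\omega^2+\int_{\delta_c}^\delta(W(s)-c)\,ds-\tfrac13\kappa\psi\omega^3,$$
direct calculation gives $\dot{\mathcal V}=-\big(1+\tfrac13\kappa\psi_\delta+O(\omega)\big)\omega^4$.

Near $\mathcal E$, $\mathcal V$ is comparable to $\omega^2+(\delta-\delta_c)^2$. LaSalle's theorem, with $\delta$ taken modulo $2\pi$, yields $\mathcal V\to0$. We also have $\dot{\mathcal V}\ge-C\omega^2\mathcal V$, so $\int_0^\infty\omega^2dt=\infty$. Hence $c\to\infty$ and $\delta\to\infty$. ∎

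The rotor thus slips infinitely many poles, and the terminal voltage sweeps its range forever. These solutions are non-degenerate in the sense of [1]. The boundedness assertion in [1, Lemma 1] therefore needs an additional hypothesis. We have not used that assertion.

## VI. Concluding Remarks

Under Assumptions 1 and 2, a settling power system with at most four regulated inputs generically reaches an operating point. In classical networks with at least 1703 machines, this fails for an open set of gains. The bound 1703 has not been optimized, and we have not determined the least number of inputs for which drift is robust. It also remains open whether robust drift occurs when every gain is scheduled on local measurements only.
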